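# Continuous Matrix Approximation by Local Cholesky Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows of a matrix $A$ arrive one at a time at $m$ sites. A coordinator must always hold a matrix $B$ with $0\le\|Ax\|^2-\|Bx\|^2\le\varepsilon\|A\|_F^2$ for every unit vector $x$. Ghashami, Phillips and Li showed that a deterministic protocol can do this with $O((m/\varepsilon)\log(\beta N))$ messages, where $N$ is the number of rows and their squared norms lie in $[1,\beta]$. We give a short proof of this theorem. When a site's error in some direction exceeds $\varepsilon$ times the mass it has already sent, the site performs one Cholesky step in that direction and sends the resulting row. Each message then multiplies the mass sent by more than $1+\varepsilon$. The proof uses only the Cauchy–Schwarz inequality. It needs no singular vectors, rounds, broadcasts or estimate of $\|A\|_F^2$.

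## 1 Introduction

When a data matrix is collected at many places, forwarding every row to one machine can cost too much. Many uses of the matrix, such as principal component analysis, depend only on $A^TA$, so it is enough to keep an approximation of $A^TA$ up to date. Ghashami, Phillips and Li [3] introduced this tracking problem. Their main result is a deterministic protocol, called P2, that uses $O((m/\varepsilon)\log(\beta N))$ messages [3, Theorem 4].

**Motivation.** The proof in [3] has several interacting parts. One protocol tracks $\|A\|_F^2$ and broadcasts thresholds in rounds. A second deflates a singular value decomposition (SVD) at each site. The message count is carried over from a heavy hitters protocol, where it rests on an induction across rounds. In dimension one, by contrast, the same bound has a two-line proof. We show that this proof works in every dimension.

**Distributed streaming matrix approximation.** Rows $a_1,a_2,\ldots\in\mathbb R^d$ arrive in sequence, each at one of the sites $S_1,\ldots,S_m$. The sites communicate with a coordinator $C$. A message holds one vector of $\mathbb R^d$ or one scalar, and is delivered before the next row arrives. Arithmetic is exact. We keep the standing assumption of [3, Section 3] that
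$$1\le\|a_i\|^2\le\beta\qquad\text{for all } i.$$

**Definition 1 (Matrix tracking).** Let $0<\varepsilon\le1$, and let $A$ be the matrix of all rows seen so far. A protocol *tracks $A$ with error $\varepsilon$* if, after each row is processed, $C$ holds a matrix $B$ such that
$$0\le\|Ax\|^2-\|Bx\|^2\le\varepsilon\|A\|_F^2\qquad\text{for every unit vector }x.\tag{1}$$

For $\varepsilon=0$ the message bound is vacuous, and forwarding every row gives (1).

**Additional notations.** Vectors are written as columns, so a row $a$ contributes $aa^T$ to $A^TA$. The *mass* of a matrix is $\|A\|_F^2=\operatorname{tr}A^TA$. We write $R\succeq0$ when $R$ is symmetric positive semidefinite. The number of rows seen so far is $N$, and asymptotic bounds assume $\beta N\ge2$.

**Our contributions.**

- Section 4.1 proves the tracking theorem with the explicit bound $m(1+\log_{1+\varepsilon}(\beta N))$. The whole argument is Lemma 1 and Theorem 1, and it cites no other result.
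- Section 4.2 shows that the argument survives when every party stores only $O(1/\varepsilon)$ rows. The small-space version in [3] stores $O(m/\varepsilon)$ rows per site.
- The statement in [3] names the protocol P2, and our proof uses a simpler protocol. For completeness, Appendix A also gives a direct proof for P2 itself.

Section 2 reviews earlier work, Section 3 explains the idea, and Section 5 concludes.

## 2 Related work

**Counting in distributed streams.** To track a total count, each site can report whenever its own count has grown by a factor $1+\varepsilon$; see [5] and the account in [4]. This costs $O((m/\varepsilon)\log N)$ messages, which is optimal for deterministic protocols when $N$ is large [4, 9]. Our protocol reduces to this one when $d=1$. P2 is instead modeled on the heavy hitters protocol of Yi and Zhang [9], which uses a global threshold.

**Matrix approximation in a centralized stream.** Liberty's Frequent Directions (FD) [6] achieves (1) on a single stream with $O(1/\varepsilon)$ rows. We use its covariance form [7] in Section 4.2.

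The work closest to ours is the persistent FD sketch of Shi, Zhao, Peng, Li and Phillips [8]. It keeps an FD sketch of a residual matrix. It moves the top singular direction into a permanent record when that direction's mass reaches an $\varepsilon$ fraction of the input mass, and the number of records is logarithmic in the input mass. Yin et al. [10] use a similar operation for sliding windows. Running the sketch of [8] at every site and transmitting its records yields the tracking theorem, and this is the simplest earlier route that we know.

**Matrix approximation in distributed streams.** Zhang, Huang, Wei, Zhang and Lin [12] gave deterministic protocols for sliding windows in which only the sites send messages. AeroSketch [11] speeds up P2 and its relatives with randomized approximate singular vectors. Its authors observe that naive deflation along such vectors accumulates error, and they enlarge the stored records to correct this.

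We therefore do not claim local thresholds, one-way communication, or the combination with FD as new. Our argument differs from these routes in two ways.

1. *The threshold is set by the mass already sent.* The sending rule is then itself the growth inequality that bounds communication. No comparison between the growth of the input and the growth of the output is needed.
2. *Any direction that violates the threshold can be used.* One Cholesky step replaces the SVD, and FD plays no part in the tracking theorem.

**Other related work.** The Cholesky step is classical. It is the symmetric case of Wedderburn's rank-one reduction [1]. Testing new data against the output so far also occurs in online row sampling [2].

## 3 Insights, Thresholds and Directions

Take $d=1$. A site has reported mass $s$ and holds unreported mass $r$. When $r>\varepsilon s$, it reports $r$. The error is then always at most $\varepsilon s$, and each report multiplies $s$ by more than $1+\varepsilon$.

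For general $d$, the unreported part is a matrix $R\succeq0$, and the error in direction $x$ is $x^TRx$. When this exceeds $\varepsilon s$, we want to send a row $b$ that removes the error in direction $x$ and keeps $R-bb^T\succeq0$.

These two requirements determine $b$. A positive semidefinite matrix whose quadratic form vanishes at $x$ has $x$ in its kernel. Hence $Rx=\langle b,x\rangle b$, and so $b=\pm Rx/\sqrt{x^TRx}$. This row is parallel to $x$ only when $x$ is an eigenvector. A protocol that sends a multiple of the tested direction therefore needs singular vectors, while one that sends a multiple of $Rx$ does not.

**Bounds on weights.** Some lower bound on the row norms is necessary. A stream whose mass triples at each step forces a message at each step when $\varepsilon=1/2$, and any finite stream can be scaled so that its squared row norms are below $\beta$. Theorem 1 uses the lower bound only for the first row at each site.

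## 4 Distributed Matrix Tracking

### 4.1 Distributed Matrix Tracking Protocol

Site $S_j$ stores a $d\times d$ matrix $R_j$ and a scalar $s_j$, both initially zero. The coordinator starts with an empty matrix $B$.

> **Algorithm 1: Matrix tracking (at $S_j$)**
>
> On a new row $a$, set $R_j\leftarrow R_j+aa^T$.
>
> **while** some unit vector $x$ has $x^TR_jx>\varepsilon s_j$:
>
> - send $b=R_jx/\sqrt{x^TR_jx}$ to $C$;
> - set $R_j\leftarrow R_j-bb^T$ and $s_j\leftarrow s_j+\|b\|^2$.

> **Algorithm 2: Matrix tracking (at $C$)**
>
> On a message $b$, append it to $B$ as a new row.

Any fixed rule for choosing $x$ will do.

**Lemma 1.** *Let $R\succeq0$, let $x$ be a unit vector with $x^TRx>0$, and let $b=Rx/\sqrt{x^TRx}$. Then $R-bb^T\succeq0$ and $\|b\|^2\ge x^TRx$.*

*Proof.* For every $y$, Cauchy–Schwarz for the form $R$ gives
$$\langle b,y\rangle^2=\frac{(y^TRx)^2}{x^TRx}\le y^TRy.$$
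Also $\|b\|^2\ge\langle b,x\rangle^2=x^TRx$. ∎

**Theorem 1.** *Algorithms 1 and 2 track $A$ with error $\varepsilon$. On the first $N$ rows they send at most*
$$m\bigl(1+\log_{1+\varepsilon}(\beta N)\bigr)=O\Bigl(\frac m\varepsilon\log(\beta N)\Bigr)$$
*messages.*

*Proof.* Let $A_j$ consist of the rows that $S_j$ has received, and $B_j$ of those it has sent. By the update rules and Lemma 1, every step preserves
$$A_j^TA_j=B_j^TB_j+R_j,\qquad R_j\succeq0,\qquad s_j=\|B_j\|_F^2.\tag{2}$$
Taking traces gives $s_j\le\|A_j\|_F^2\le\beta N$.

*Communication.* On its first row $a$, the site has $R_j=aa^T$ and $s_j=0$. It sends $b=\pm a$, which makes $s_j\ge1$. By Lemma 1, each later message has $\|b\|^2>\varepsilon s_j$, so it multiplies $s_j$ by more than $1+\varepsilon$. After $k\ge1$ messages from the site,
$$(1+\varepsilon)^{k-1}\le s_j\le\beta N.$$
This bounds the number of messages, and in particular every loop terminates. The asymptotic form follows from $\ln(1+\varepsilon)\ge\varepsilon/2$.

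*Error.* Outside the loop, every unit vector $x$ satisfies
$$0\le\|A_jx\|^2-\|B_jx\|^2=x^TR_jx\le\varepsilon s_j\le\varepsilon\|A_j\|_F^2.$$
Summing over $j$ gives (1). ∎

**Finding a direction.** The loop tests whether $\varepsilon s_jI-R_j\succeq0$. Symmetric Gaussian elimination decides this in $O(d^3)$ arithmetic operations, and produces a violating direction if one exists. A top eigenvector of $R_j$ is another valid choice.

**Weighted heavy hitters.** Encode an item with label $i$ and weight $w\in[1,\beta]$ as the row $\sqrt w\,e_i$. A diagonal matrix that violates the threshold does so along a coordinate vector, so choose $x$ to be one. Then $R_j$ stays diagonal, and each message is a label with a weight. By (1), $\|Be_i\|^2$ estimates the weight of label $i$ to within $\varepsilon$ times the total weight. This recovers the guarantee of [3, Theorem 1].

### 4.2 Bounding Space at Sites and Coordinator

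As in P2, the matrix $B$ above has one row per vector message. To save space we add the FD step [6, 7]. Eigenvalues enter the protocol only for this purpose.

Let $\ell=\lceil1/\varepsilon\rceil$. To *shrink* a matrix $R\succeq0$ of rank $\ell$, subtract $\delta P$. Here $\delta$ is the smallest positive eigenvalue of $R$, and $P$ is the orthogonal projection onto its range. The result is positive semidefinite and has rank less than $\ell$. Since $\operatorname{tr}(\delta P)=\ell\delta$, any sum $D$ of matrices removed by shrinking satisfies
$$0\le x^TDx\le\varepsilon\operatorname{tr}D\qquad\text{for every unit vector }x.\tag{3}$$

**Theorem 2.** *A deterministic protocol tracks $A$ with error $\varepsilon$ using $O((m/\varepsilon)\log(\beta N))$ messages, while each site and the coordinator store $O(1/\varepsilon)$ rows.*

*Proof.* After the loop of Algorithm 1, let the site shrink $R_j$ if its rank is $\ell$. An arrival raises the rank by at most one. Sending does not raise it, because $0\preceq R_j-bb^T\preceq R_j$. So the rank is less than $\ell$ between arrivals and never exceeds $\ell$.

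Store $R_j$ as the Gram matrix of at most $\ell$ rows, and take $x$ to be their top right singular vector. An arrival appends a row. In SVD form, sending deletes a row and shrinking rescales the rows. All of this fits in the space of $O(\ell)$ rows.

Let $D_j$ be the sum of the matrices removed by shrinking at $S_j$. The identity in (2) becomes $A_j^TA_j=B_j^TB_j+R_j+D_j$. Hence $s_j+\operatorname{tr}D_j\le\|A_j\|_F^2$, and the message count is proved as before. Shrinking only decreases $R_j$, so the exit condition of the loop still holds. With (3),
$$0\le\|A_jx\|^2-\|B_jx\|^2\le\varepsilon s_j+\varepsilon\operatorname{tr}D_j\le\varepsilon\|A_j\|_F^2.$$
Thus the matrix $B$ of all rows sent satisfies (1).

Instead of storing $B$, the coordinator adds each $bb^T$ to a Gram matrix $\tilde B^T\tilde B$, and shrinks it whenever its rank reaches $\ell$. Then $\tilde B$ needs at most $\ell$ rows, and $B^TB=\tilde B^T\tilde B+D$ with $D$ as in (3). Since $\operatorname{tr}D\le\|B\|_F^2\le\|A\|_F^2$, the matrix $\tilde B$ satisfies (1) with $2\varepsilon$ in place of $\varepsilon$. Run the protocol with $\varepsilon/2$. ∎

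## 5 Conclusion

Deterministic matrix tracking has the same proof as deterministic counting, once reporting a count is replaced by a Cholesky step. The argument does not address the question raised in [3] of whether randomization can reduce the factor $m$ to $\sqrt m$. Such a protocol would need messages from the coordinator, since this is already true for counting [4, Theorem 2.2].

## Appendix A: Distributed Matrix Tracking Protocol P2

Nothing above depends on this appendix. We restate P2 [3, Section 5.2] in terms of Gram matrices.

All sites know a value $G$, initially $0$, and use the threshold $\tau=\varepsilon G/m$. Site $S_j$ keeps a scalar $F_j$ and a matrix $R_j$, both initially zero. On a row $a$, it does two things.

1. It adds $\|a\|^2$ to $F_j$. If $F_j\ge\tau$, it sends $F_j$ and resets it to zero.
2. It adds $aa^T$ to $R_j$ and diagonalizes $R_j$ in an orthonormal basis. For each basis vector $v$ with a positive eigenvalue $\lambda\ge\tau$, it sends $\sqrt\lambda\,v$ and subtracts $\lambda vv^T$ from $R_j$.

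The coordinator appends the vectors to $B$. After every $m$-th scalar, it broadcasts the sum of all scalars received as the new $G$, which applies from the next row on. A broadcast counts as $m$ messages. A *round* consists of the rows processed with one value of $G$.

**Theorem 3.** *P2 tracks $A$ with error $\varepsilon$ and sends at most $5m\bigl(2+\log_{1+\varepsilon}(\beta N)\bigr)$ messages.*

*Proof.* The value $G$ never decreases and is at most $\|A\|_F^2$. Between arrivals,
$$A^TA-B^TB=\sum_jR_j\qquad\text{and}\qquad 0\preceq R_j\preceq\tau I.$$
Since $m\tau\le\varepsilon\|A\|_F^2$, this gives (1).

The first round has $\tau=0$. It forwards at most $m$ rows, and on completion it leaves every $R_j=0$ and $G\ge1$. Each later completed round adds at least $m\tau=\varepsilon G$ to $G$. So there are at most $2+\log_{1+\varepsilon}(\beta N)$ rounds. Each uses at most $2m$ messages for scalars and the broadcast.

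To count the vectors sent after the first round, let $V$ be their number so far and set
$$\Phi=V+\frac1\tau\sum_j\operatorname{tr}R_j.$$
Initially $\Phi=0$. We always have $V\le\Phi$, and raising $\tau$ does not increase $\Phi$.

We claim that a row $a$ increases $\Phi$ by at most $\min(1,\|a\|^2/\tau)$. The bound $\|a\|^2/\tau$ holds because each vector sent removes trace at least $\tau$. It remains to treat $\|a\|^2\ge\tau$. Before the arrival, all eigenvalues of $R_j$ are less than $\tau$. Adding $aa^T$ does not change the quadratic form on the hyperplane $a^\perp$, so at most one eigenvalue reaches $\tau$. The largest eigenvalue becomes at least $\|a\|^2$. Thus exactly one vector is sent, and it removes at least as much trace as $a$ added. This proves the claim.

In one round, at most $m$ rows trigger a scalar message, and together they add at most $m$ to $\Phi$. They cut the remaining rows of the round, site by site, into at most $2m$ runs. Each run has mass less than $\tau$, since $F_j$ stays below $\tau$ throughout it. So $\Phi$ grows by at most $3m$ per round. Adding the $2m$ other messages per round gives the bound. ∎
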